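# The Asymptotic Power Cost of Cleaning Parallel Gaussian Channels With One State-Cognitive Helper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parallel Gaussian links are corrupted by additive Gaussian states of finite power. A single-antenna helper, which knows the states noncausally but not the messages, is heard at both receivers. With finite power it can restore either link to its state-free capacity. We show that it cannot restore both, unless the states are proportional to its gains, and we find the exact first-order asymptotics of the power it needs as the two rate losses tend to zero. The constant is explicit for all nonzero gains, positive user powers and finite state powers. It has three regimes, and beyond a finite threshold it does not depend on the state powers. For $K$ identical links with independent states and a common loss $\delta\to0$, the power grows as $\delta^{-(K-1)}$, and we find that constant too. The converses rest on a sharpening of the Shannon lower bound.

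## I. Introduction

This paper studies two transmitter–receiver pairs that do not hear each other but suffer from outside interference. A helper knows the interference in advance and sends one signal to both receivers. For instance, two short-range links may lie in the coverage of different base stations, while a well-powered node with backhaul access to both stations protects them. A designer would like to know how much power this node needs before the links perform as if the base stations were silent.

Coding with noncausal state information originates with Gel'fand and Pinsker [1], and Costa [2] showed that an additive Gaussian state known to the transmitter costs nothing. Mallik and Koetter [3] gave the state to a separate helper instead, a model pursued in [4], [5]. On a single link, the helper removes the effect of the state entirely if its received power is at least that of the signal plus the noise. Yang et al. [6] found the exact condition for this, using the entropy continuity method of Polyanskiy and Wu [7].

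Parallel links with a common helper were treated by Duan et al. [8] for infinite state power, and by Dikshtein, Duan, Liang and Shamai [9], [10] for finite state power. For a strong helper, [9] finds two segments of the capacity boundary. On each, one user attains its state-free capacity. The outer bound of [9] allows the segments to meet as soon as the helper is received at least as strongly as each user. We ask whether they do meet, and if not, what shape the region has between them.

Our main contribution answers the first question at every helper power, and the second to first order for a strong helper. The segments never meet. The missing corner shrinks in inverse proportion to the helper power, and Theorem 1 gives its limiting shape and size. The inner bound adds a common layer, in the manner of Marton [11], to the two-codebook scheme of [9]. The matching outer bound uses an entropy inequality (Lemma 1) that appears to be new. Theorem 2 extends the result to $K$ identical links.

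## II. Notations and Problem Formulation

Logarithms are natural. For random vectors in $\mathbb R^n$ we write
$$\langle A,B\rangle=\tfrac1n\mathbb E[A^{\mathsf T}B],\qquad \|A\|^2=\langle A,A\rangle,\qquad \mathcal H(A)=\tfrac1{2\pi e}e^{2h(A)/n}.$$
The conditional entropy power $\mathcal H(A|B)$ is defined in the same way from $h(A|B)$. The symbols $G,G',G_0$ denote standard Gaussians independent of each other and of everything else.

There are $K$ links, with $K=2$ except in Proposition 2, Remark 1 and Theorem 2. Receiver $k$ observes
$$Y_k=\eta_kX_0+X_k+S_k+Z_k,\qquad \eta_k\ne0. \tag{1}$$
The states are zero-mean and jointly Gaussian, with finite variances $Q_k$. They are independent in [9], but we allow correlation. The noises $Z_k\sim\mathcal N(0,1)$ are independent of each other and of the states. States and noises are i.i.d. in time and independent of the messages.

A code of length $n$ has the following parts.

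- Transmitter $k$ maps a uniform message of rate $R_k$ to $X_k^n$, with $\|X_k^n\|^2\le P_k$ and $P_k>0$. The messages are independent.
- The helper maps the state sequences to $X_0^n$, with $\|X_0^n\|^2\le P_0$.
- Receiver $k$ estimates its message from $Y_k^n$.

The capacity region $\mathcal C(P_0)$ is the closure of the set of rates attainable with vanishing average error probability. Let $C_k=\frac12\log(1+P_k)$. For losses $0\le\delta_k\le C_k$, we study
$$P_0^*(\delta)=\inf\{P_0:\ (C_k-\delta_k)_k\in\mathcal C(P_0)\}.$$

Referring all quantities to the helper's antenna, we put
$$T_k=X_0+\frac{S_k}{\eta_k},\qquad N_k=\frac{1+P_k}{\eta_k^2},\qquad \epsilon_k=\frac{2N_k\delta_k}{P_k}. \tag{2}$$
To first order, $\epsilon_k$ is the residual interference power that user $k$ can tolerate. By convexity in $\epsilon_k$,
$$\frac12\log\Big(1+\frac{P_k}{1+\eta_k^2\epsilon_k}\Big)\ge C_k-\delta_k. \tag{3}$$

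For $K=2$, the helper cannot influence $T_1-T_2$. Define
$$q=\operatorname{var}\Big[\frac{S_1}{\eta_1}-\frac{S_2}{\eta_2}\Big],\qquad \sigma=\sqrt{N_1}+\sqrt{N_2},\qquad \lambda_k=\frac{\sqrt{N_k}}{\sigma}.$$
If $q=0$, the helper can subtract both states at once. **We assume $q>0$.** For independent states this means $Q_1+Q_2>0$.

## III. Main Results

### A. Outer and Inner Bounds

Partition the channel parameters into three sets, and define $\Psi$ on each:
$$\Psi=\begin{cases}
q+\min\{N_1,N_2\}, & \mathcal A_1:\ q\le|N_1-N_2|,\\[2pt]
\dfrac{(q+\sigma^2)^2}{4\sigma^2}, & \mathcal A_2:\ |N_1-N_2|<q<\sigma^2,\\[6pt]
q, & \mathcal A_3:\ q\ge\sigma^2.
\end{cases} \tag{4}$$
We begin with an outer bound that holds at every helper power.

**Proposition 1.** *There is a constant $c$, depending only on $P_1$ and $P_2$, such that every $(C_1-\delta_1,C_2-\delta_2)\in\mathcal C(P_0)$ with $0\le\delta_k<1$ satisfies*
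$$\bar P\,(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2\ge e^{-c(\sqrt{\delta_1}+\sqrt{\delta_2})}\,\frac{qN_1N_2}{\Psi}, \tag{5}$$
*where $\bar P=\max_k\{(\sqrt{P_0}+\sqrt{Q_k}/|\eta_k|)^2+N_k\}+\sqrt{\epsilon_1\epsilon_2}$.*

*Proof:* See Appendix B. ∎

A user can approach $C_k$ only if $T_k^n$ is close to a codeword that is decodable in noise of power $N_k$. The two codewords must together describe the Gaussian sequence $T_1^n-T_2^n$. Since they lie near each other, part of their information is duplicated. The next two lemmas, proved in Appendix A, bound this duplication from below.

**Lemma 1.** *Let $T,V$ be jointly distributed square-integrable vectors in $\mathbb R^n$ with $h(V|T)>-\infty$. Let $N>0$ and $r=\mathcal H(V)/\mathcal H(T+\sqrt NG)$. Then*
$$\frac{\mathcal H(V|T)}{r}+Nr\le\|V-T\|^2+N. \tag{6}$$

The first term equals $\mathcal H(T+\sqrt NG)\,e^{-2I(T;V)/n}$. Without the term $Nr$, (6) is the Shannon lower bound for $T+\sqrt NG$ combined with data processing. The added term yields the results on $\mathcal A_2$ and $\mathcal A_3$. It also gives an entropy continuity estimate of the kind proved in [7].

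**Lemma 2.** *Let $T_1,T_2$ be square-integrable vectors in $\mathbb R^n$ with $\|T_1-T_2\|^2\le q$, and let $M_k=\mathcal H(T_k+\sqrt{N_k}G)$. Then*
$$I(T_1;T_2)\ge\frac n2\log\frac{\min\{M_1,M_2\}}{\Psi}. \tag{7}$$

We state the inner bound for any $K\ge2$. For $x\in\mathbb R^K$, write $\partial x=(x_k-x_K)_{k<K}$. Choose independent zero-mean Gaussian vectors $U,E\in\mathbb R^K$, with $\operatorname{var}[U_k]=u_k$ and $\operatorname{var}[E_k]=\epsilon_k$, such that:

- $U$ and $\partial E$ are nondegenerate;
- $E=\ell(\partial E)$ for a linear map $\ell$;
- $\Delta=\partial(U+E)$ has the law of $\partial(S_1/\eta_1,\dots,S_K/\eta_K)$.

For nonempty $\mathcal S\subseteq[1:K]$, denote
$$r_k=\frac12\log\frac{u_k+\epsilon_k+N_k}{\epsilon_k+N_k},\qquad I_{\mathcal S}=\sum_{k\in\mathcal S}h(U_k)-h(U_{\mathcal S}\,|\,U_{\mathcal S^c},\Delta),$$
$$\Pi=\max_k(u_k+\epsilon_k+N_k)\cdot\exp\Big(2I_{[1:K]}-2\sum_kr_k\Big).$$

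**Proposition 2.** *If $\sum_{k\in\mathcal S}r_k<I_{\mathcal S}$ for every nonempty $\mathcal S$, then*
$$P_0^*(\delta)\le\Pi+\big(\sqrt{u_1+\epsilon_1}+\sqrt{Q_1}/|\eta_1|\big)^2. \tag{8}$$

*Proof:* See Appendix C. ∎

In this scheme the helper makes $T_k=U_0+U_k+E_k$. The common codeword $U_0$, of power $\Pi$, tells the receivers which private codebooks are in use. The differences of the private codewords $U_k$ quantize the state differences. The quantization error is divided among the receivers as $E$.

**Remark 1.** The hypothesis of Proposition 2 eventually holds if all $\epsilon_k\to0$ while the covariance of $U$ tends to a nonsingular matrix. Indeed, the $r_k$ stay bounded, and $I_{\mathcal S}\ge I(U_{\mathcal S};\Delta|U_{\mathcal S^c})$. For $k\in\mathcal S$ and $l\ne k$, the vector $\Delta$ reveals $U_k-U_l$ with vanishing error, whereas $\operatorname{var}[U_k-U_l|U_{\mathcal S^c}]$ stays bounded away from zero. Hence $I_{\mathcal S}\to\infty$.

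### B. Capacity Region Characterization

We now optimize the inner bound and show that it meets the outer bound to first order.

**Theorem 1.** *Let $K=2$, and fix $\eta_k\ne0$, $P_k>0$ and finite-power Gaussian states with $q>0$. Then $(C_1,C_2)\notin\mathcal C(P_0)$ for every finite $P_0$. Moreover, as $(\delta_1,\delta_2)\to(0,0)$ in any manner, including along an axis,*
$$(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2\,P_0^*(\delta)\longrightarrow\Gamma=\frac{qN_1N_2}{\Psi}=N_1N_2\cdot\begin{cases}
\dfrac{q}{q+\min\{N_1,N_2\}} & \text{on }\mathcal A_1,\\[8pt]
\dfrac{4q\sigma^2}{(q+\sigma^2)^2} & \text{on }\mathcal A_2,\\[8pt]
1 & \text{on }\mathcal A_3.
\end{cases} \tag{9}$$

*Proof:* Put $\epsilon=(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2$. Inequality (5) fails at $\delta=0$, which proves the first claim. It also forces $P_0^*\to\infty$ as $\delta\to0$. Since then $\bar P/P_0\to1$, we get $\liminf\epsilon P_0^*\ge\Gamma$.

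For achievability, let $(B_1,B_2)$ be a nondegenerate zero-mean Gaussian pair with variances $b_k$, correlation coefficient $\rho$, and $\operatorname{var}[B_1-B_2]=q$. Choose
$$U=\sqrt{1-\epsilon/q}\,B,\qquad E=(\sqrt{\epsilon_1},-\sqrt{\epsilon_2})\,G.$$
Then $I_{\{1,2\}}=I(U_1;U_2)+I(U;\Delta)=\frac12\log\frac{q}{\epsilon(1-\rho^2)}$. Proposition 2 and Remark 1 give
$$\limsup\epsilon P_0^*\le\frac{qN_1N_2}{\Phi},\qquad \Phi=(1-\rho^2)\min_k(b_k+N_k).$$
It remains to make $\Phi$ approach $\Psi$.

On $\mathcal A_1$, say with $N_1<N_2$, take $\rho=0$ and $b_2\to0$. Then $\Phi\to\min\{q+N_1,N_2\}=q+N_1$.

On $\mathcal A_3$, take $b_1=b_2=b\to\infty$ and $\rho=1-q/(2b)$. Then $\Phi\to q$.

On $\mathcal A_2$, put $z=(q+\sigma^2)/(2\sigma^2)$ and $p_k=z-\lambda_k$. The inequalities defining $\mathcal A_2$ say that $\max_k\lambda_k<z<1$. Give $B$ the covariance matrix
$$\frac{\sigma^2}{1-z}\begin{pmatrix}\lambda_1p_1&p_1p_2\\p_1p_2&\lambda_2p_2\end{pmatrix}.$$
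Since $\lambda_1-p_2=\lambda_2-p_1=1-z$, we have $\operatorname{var}[B_1-B_2]=\sigma^2(p_1+p_2)=q$. Furthermore,
$$b_k+N_k=\frac{\sigma^2\lambda_1\lambda_2z}{1-z},\qquad 1-\rho^2=\frac{z(1-z)}{\lambda_1\lambda_2}>0.$$
Thus $\Phi=\sigma^2z^2=\Psi$. ∎

Magnified by $P_0$, the missing corner is therefore bounded in the limit by a parabolic arc. In particular, we can locate the ends of the segments found in [9].

**Corollary 1.** *Under the assumptions of Theorem 1, as $P_0\to\infty$,*
$$\max\{R_1:(R_1,C_2)\in\mathcal C(P_0)\}=C_1-\frac{P_1\Gamma+o(1)}{2N_1P_0},$$
*and symmetrically for user 2. The sum capacity is*
$$C_1+C_2-\frac{\Gamma_\Sigma+o(1)}{P_0},\qquad \Gamma_\Sigma=\frac{\Gamma}{2(N_1/P_1+N_2/P_2)}.$$

*Proof:* By (9), for any $\Gamma'>\Gamma$, losses with $\epsilon=\Gamma'/P_0$ are achievable for large $P_0$. Any achievable losses tending to zero have $\epsilon P_0\ge\Gamma-o(1)$. The first claim is the case $\delta_2=0$. For the second, Cauchy–Schwarz gives $\epsilon\le2(N_1/P_1+N_2/P_2)(\delta_1+\delta_2)$, with equality when $\delta_k\propto N_k/P_k$. ∎

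**Remark 2.** The constant $\Gamma$ increases with $q$ up to $q=\sigma^2$ and is constant afterwards. This qualifies the suggestion in [9] that correlated states are easier to mitigate. To first order, correlation helps only if it lowers $q$ and leaves it below $\sigma^2$.

**Remark 3.** For no $(q,N_1,N_2)$ can $\Psi$ in Lemma 2 be replaced by a smaller constant valid in all dimensions. Such a constant would improve (5) and contradict (9).

Each further link raises the exponent of the power law by one.

**Theorem 2.** *Consider $K\ge2$ links with $\eta_k=1$, $P_k=P>0$, and independent states of finite power $Q>0$. Let every user have the same loss $\delta$, and put*
$$N=1+P,\qquad \bar Q=\min\{Q,KN\},\qquad d=\frac{2KN\delta}{(K-1)P}.$$
*Then*
$$\lim_{\delta\to0}d^{K-1}P_0^*(\delta)=\frac{N^{K+1}\bar Q^{K-1}}{(N+\bar Q-\bar Q/K)^K}. \tag{10}$$
*In particular, the limit is $N^K/K$ for all $Q\ge K(1+P)$.*

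*Proof:* See Appendix D. ∎

### C. Numerical Results

The table evaluates Theorem 1 and Corollary 1 for $P_1=P_2=5$, $\eta_2=1$, and independent states of equal power $Q$. The saving is $N_1N_2/\Gamma$, the asymptotic reduction in helper power relative to very strong states.

| $\eta_1$ | $Q$ | Set | $\Gamma$ | $\Gamma_\Sigma$ | Saving (dB) |
|---|---|---|---|---|---|
| 1 | 0.25 | $\mathcal A_2$ | 2.88 | 0.60 | 10.97 |
| 1 | 1 | $\mathcal A_2$ | 10.22 | 2.13 | 5.47 |
| 1 | $\ge12$ | $\mathcal A_3$ | 36 | 7.5 | 0 |
| 0.5 | 1 | $\mathcal A_1$ | 65.45 | 5.45 | 3.42 |
| 0.5 | 6 | $\mathcal A_2$ | 132.24 | 11.02 | 0.37 |
| 0.5 | $\ge10.8$ | $\mathcal A_3$ | 144 | 12 | 0 |

With equal gains, states only 3 dB above the signal plus noise already cost as much, to first order, as arbitrarily strong ones.

## IV. Conclusion

One helper cannot restore two Gaussian links to their state-free capacities unless the Gaussian states are proportional to its gains. We found the first-order power cost of approaching that point, for two arbitrary links and for $K$ identical links with independent states and equal losses. The bounds are shown to agree only asymptotically, so they do not determine the exact region at a fixed finite helper power. We have also not treated three or more unequal links, where layers shared by subsets of receivers may matter.

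## Appendix A

We use three standard facts about square-integrable vectors in Gaussian noise. Let $F_t=A+tB+\sqrt{w_t}\,G$, with $w_t>0$ smooth in $t$. Let $\phi_t=\nabla\log p_{F_t}(F_t)$ and $J_t=\|\phi_t\|^2$.

- **(F1)** $\frac1n\frac{d}{dt}h(F_t)=-\langle\phi_t,B\rangle+\frac12w_t'J_t$. This is the gradient formula of [12] for the input $(A,B)$.
- **(F2)** If $W\sim\mathcal N(0,aI)$ is a summand of $F_t$ independent of the rest, then $\mathbb E[W|F_t]=-a\phi_t$. Hence $\langle\phi_t,W\rangle=-aJ_t$.
- **(F3)** $\frac1n\frac{d}{d\gamma}I(A;\sqrt\gamma A+G)=\frac12\|A-\mathbb E[A|\sqrt\gamma A+G]\|^2$ [13]. The same holds given side information.

**Proof of Lemma 1.** We join $T$ to $V$ by a Brownian bridge and use its Föllmer drift [14], [15], while adding a decreasing amount of noise. Smoothing an interpolation by a varying amount is an idea found in [16]. Ripani [17] applied it to Schrödinger bridges to obtain related dimensional inequalities.

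Put $\xi=V-T$ and $D=\|\xi\|^2$, and define
$$\tau=\frac{\mathcal H(V|T)}r,\qquad g=N(1-r),\qquad \mu=1-\frac{Nr}\tau.$$
We must show that $\tau\le D+g$. For $0\le t<1$, let
$$B_t=t\xi+\sqrt{\tau t(1-t)}\,G,\qquad F_t=T+B_t+\sqrt{\theta_t}\,G',$$
where
$$\theta_t=Nr(1-t)+g(1-t)^2=N(1-t)(1-t+rt)>0.$$

*Endpoints.* The vector $F_0$ has the law of $T+\sqrt NG$. As $t\to1$, $F_t\to V$ in mean square, so $\limsup h(F_t)\le h(V)$ by upper semicontinuity. Also,
$$h(F_t)\ge I(T;F_t)+h(V|T)+n\log t,$$
and mutual information is lower semicontinuous. Hence $h(F_t)\to h(V)$, and the total change of $h(F_t)/n$ is $\frac12\log r$.

*Energy of the drift.* Define
$$v_t=\mathbb E\Big[\frac{\xi-B_t}{1-t}\,\Big|\,T,B_t\Big],\qquad\text{where}\quad \frac{\xi-B_t}{1-t}=\xi-\sqrt{\frac{\tau t}{1-t}}\,G.$$
With $e_t=\|\xi-\mathbb E[\xi|T,B_t]\|^2$, orthogonality gives
$$\|v_t\|^2=D+\frac{\tau t}{1-t}-\frac{e_t}{(1-t)^2}.$$
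The vector $B_t$ observes $\xi$ at signal-to-noise ratio $t/(\tau(1-t))$. By (F3) and $\mathcal H(B_t|T)\ge t^2\tau r$,
$$\int_0^t\frac{e_s\,ds}{2\tau(1-s)^2}=\frac1nI(\xi;B_t|T)\ge\frac12\log\frac{tr}{1-t}.$$
Combining the last two displays and letting $t\to1$,
$$\int_0^1\frac{\|v_t\|^2}{2\tau}\,dt\le\frac D{2\tau}-\frac12-\frac12\log r. \tag{11}$$

*Entropy along the path.* The score $\phi_t$ is a function of $(T,B_t,G')$, and $G'$ is independent of $(T,\xi,G)$. So the conditional expectation may be dropped in $\langle\phi_t,v_t\rangle$, and (F2) gives
$$\langle\phi_t,v_t\rangle=\langle\phi_t,\xi\rangle+\tau tJ_t.$$
Applying (F1) with $w_t=\tau t(1-t)+\theta_t$,
$$\frac1n\frac d{dt}h(F_t)=-\langle\phi_t,v_t\rangle+\Big(\frac{\mu\tau}2-g(1-t)\Big)J_t.$$
Since $v_t$ is independent of $G'$, we may replace $\phi_t$ in this inner product by $\phi_t+J_t\sqrt{\theta_t}\,G'$. By (F2), the latter has squared norm $J_t-\theta_tJ_t^2$. Thus, for either sign of $\mu$,
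$$\mu\langle\phi_t,v_t\rangle\le\frac{\|v_t\|^2}{2\tau}+\frac{\tau\mu^2}2(J_t-\theta_tJ_t^2).$$
It follows that
$$-\frac\mu n\frac d{dt}h(F_t)\le\frac{\|v_t\|^2}{2\tau}+g(1-t)\mu J_t-\frac{\tau\theta_t}2(\mu J_t)^2\le\frac{\|v_t\|^2}{2\tau}+\frac{g^2(1-t)^2}{2\tau\theta_t}.$$
The last term integrates to
$$\int_0^1\frac{g^2s\,ds}{2\tau(Nr+gs)}=\frac g{2\tau}+\frac{1-\mu}2\log r.$$
Integrating the inequality and using (11), we obtain
$$-\frac\mu2\log r\le\frac{D+g}{2\tau}-\frac12-\frac\mu2\log r,$$
which is $\tau\le D+g$. ∎

**Proof of Lemma 2.** For each $k$, data processing and the Gaussian maximum entropy bound give
$$I(T_1;T_2)\ge I(T_k+\sqrt{N_k}G;\,T_{3-k})\ge\frac n2\log\frac{M_k}{q+N_k}.$$
This proves (7) on $\mathcal A_1$.

Next we prove (7) with the middle expression of (4), for every $q$. We introduce a noisy auxiliary variable, following Ozarow [18] and Kang and Liu [19]. Put $s=(q+\sigma^2)/2$ and $M=\max_kM_k$, and let
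$$V=\lambda_2T_1+\lambda_1T_2+\sqrt{\lambda_1\lambda_2s}\,G',\qquad x=\frac{\sigma^2\mathcal H(V)}{sM}.$$
Since $N_k=\lambda_k^2\sigma^2$ and $\lambda_1+\lambda_2=1$,
$$\|V-T_k\|^2+N_k\le s\lambda_k(1+\lambda_k),\qquad N_k\frac{\mathcal H(V)}{M_k}\ge s\lambda_k^2x.$$
Lemma 1 therefore yields
$$M_ke^{-2I(T_k;V)/n}\le s\lambda_k\big(1+\lambda_k(1-x)\big)\le s\lambda_ke^{\lambda_k(1-x)}.$$
Because $I(T_1;T_2|V)\ge0$,
$$I(T_1;T_2)\ge I(T_1;V)+I(T_2;V)-I(T_1,T_2;V).$$
Here $e^{2I(T_1,T_2;V)/n}=xM/(\sigma^2\lambda_1\lambda_2)$. Hence
$$M_1M_2e^{-2I(T_1;T_2)/n}\le\frac{s^2}{\sigma^2}M\,xe^{1-x}\le\frac{(q+\sigma^2)^2}{4\sigma^2}M.$$
Dividing by $M$ proves (7) on $\mathcal A_2$.

On $\mathcal A_3$, apply this bound with both $N_k$ multiplied by $q/\sigma^2\ge1$. The $M_k$ can only increase, and the constant becomes $q$. ∎

## Appendix B

We first show that a rate near capacity restricts the fine structure of the interference.

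**Lemma 3.** *For every $P>0$ there is a constant $c$ with the following property. Let $X,T,Z$ be independent vectors in $\mathbb R^n$, with $\|X\|^2\le P$, $\|T\|<\infty$ and $Z$ standard Gaussian. Put $N=1+P$ and $Y=X+T+Z$. Suppose that $I(X;Y)\ge n(\frac12\log N-\delta)$ with $0<\delta\le1$, and put $\epsilon=2N\delta/P$. Then, for all $\nu>0$,*
$$\mathcal H(T+\sqrt\nu G)\le e^{c\sqrt\delta}\,\frac{\epsilon+\nu}N\,\mathcal H(T+\sqrt NG). \tag{12}$$

*Proof:* Implied constants depend only on $P$. Let $V_\gamma=\sqrt\gamma\,T+G'$ and $m(\gamma)=\|T-\mathbb E[T|V_\gamma]\|^2$, which is nonincreasing. Independent Gaussian observations add their signal-to-noise ratios, so (F3) gives
$$\mathcal H(T+\sqrt tG\,|\,V_\gamma)=t\exp\int_\gamma^{\gamma+1/t}m,\qquad \gamma\ge0,\ t>0. \tag{13}$$

Since $I(X;X+Z)\ge I(X;Y)$, we have $\mathcal H(Y|T)\ge Ne^{-2\delta}$. Lemma 1 with $V=Y$ gives $e^{-2\delta}/r+r\le2$, so $r\le1+\sqrt{2\delta}$. By the hypothesis and (13) with $\gamma=0$,
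$$Ne^{-2\delta}\le\frac{\mathcal H(Y)}{\mathcal H(T+Z)}=rN\exp\Big(-\int_{1/N}^1m\Big).$$
Thus $\int_{1/N}^1m\le4\sqrt\delta$, and by monotonicity $m(1)=O(\sqrt\delta)$.

Next, give $V_\gamma$ to the receiver. It is independent of $X$, so $I(X;Y)\le I(X;Y|V_\gamma)$, and
$$Ne^{-2\delta}\le\frac{\mathcal H(Y|V_\gamma)}{\mathcal H(T+Z|V_\gamma)}\le\big(N+m(\gamma)\big)e^{-m(\gamma+1)}.$$
Hence $m(\gamma+1)\le2\delta+m(\gamma)/N$. Iterating,
$$m(1+j)\le\epsilon+N^{-j}m(1),\qquad j=0,1,\dots$$
Take $L=\lceil\delta^{-1/2}\rceil$, so that $L\epsilon=O(\sqrt\delta)$ and $N^{-L}=O(\delta)$. Then
$$\int_{1/N}^{1+L}m=O(\sqrt\delta),\qquad m(1+L)\le\epsilon\big(1+O(\sqrt\delta)\big). \tag{14}$$

Finally, (13) and the maximum entropy bound give $\nu\exp\int_{1+L}^{1+L+1/\nu}m\le\nu+m(1+L)$. Therefore
$$\frac{\mathcal H(T+\sqrt\nu G)}{\mathcal H(T+\sqrt NG)}\le\frac\nu N\exp\int_{1/N}^{1+L+1/\nu}m\le\frac{\nu+m(1+L)}N\exp\int_{1/N}^{1+L}m,$$
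and (14) proves (12). ∎

**Proof of Proposition 1.** Both sides of (5) are continuous in $\delta$, so we may increase each $\delta_k$ slightly. By Fano's inequality, we may then assume that $\delta_k>0$ and that some code has $I(X_k^n;Y_k^n)\ge n(C_k-\delta_k)$ for both $k$.

Put $\nu=\sqrt{\epsilon_1\epsilon_2}$ and add the same noise to both interference sequences:
$$T_k'=T_k^n+\sqrt\nu\,G_0,\qquad M_k=\mathcal H(T_k'+\sqrt{N_k}G)\le\bar P.$$
The sequence $X_k^n$ is independent of $T_k^n$. Apply Lemma 3 to $\eta_kT_k^n$, with $\eta_k^2\nu$ in place of $\nu$. Since added noise increases entropy,
$$\mathcal H(T_k')\le e^{c\sqrt{\delta_k}}\,\frac{\epsilon_k+\nu}{N_k}\,M_k. \tag{15}$$

The difference $T_1'-T_2'$ is i.i.d. $\mathcal N(0,q)$ and independent of $G_0$. Hence
$$h(T_1',T_2')=h(T_1'-T_2')+h(T_2'\,|\,T_1'-T_2')\ge\frac n2\log\big((2\pi e)^2q\nu\big).$$
Combining this with (15) and Lemma 2,
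$$q\nu\le\mathcal H(T_1')\mathcal H(T_2')e^{-2I(T_1';T_2')/n}\le e^{c(\sqrt{\delta_1}+\sqrt{\delta_2})}\frac{(\epsilon_1+\nu)(\epsilon_2+\nu)}{N_1N_2}\,\Psi\bar P.$$
Since $(\epsilon_1+\nu)(\epsilon_2+\nu)=\nu(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2$, this is (5). ∎

## Appendix C

We prove Proposition 2. Call a tuple of sequences *$\zeta$-typical* if its empirical second-moment matrix is within $\zeta$, entrywise, of the intended covariance matrix. A log-likelihood ratio between nondegenerate zero-mean Gaussian laws is affine in that matrix. On typical tuples it is therefore within $O(n\zeta)$ of its mean under the intended law.

By the definition of $\Pi$, we can choose $0<\tilde r_k<r_k$ and $\tilde r_0>0$ with
$$I_{[1:K]}-\sum_k\tilde r_k<\tilde r_0<\min_k\frac12\log\Big(1+\frac\Pi{u_k+\epsilon_k+N_k}\Big). \tag{16}$$
Fix $R_k$ below the left side of (3), and take $\zeta$ small.

**Codebook Generation.** Draw $e^{n\tilde r_0}$ sequences $U_0^n(j_0)$ with i.i.d. $\mathcal N(0,\Pi)$ entries. For each $j_0$ and each $k$, draw $e^{n\tilde r_k}$ sequences $U_k^n(j_0,j_k)$ with i.i.d. $\mathcal N(0,u_k)$ entries. These private sequences form *cloud* $j_0$. User $k$ has a Gaussian codebook of rate $R_k$ and power slightly below $P_k$. All draws are independent.

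**Encoding.** The helper computes the sequence $\Delta^n$ of normalized state differences. It selects the first cloud containing a tuple $U^n=(U_k^n(j_0,j_k))_k$ for which $(\Delta^n,U^n)$ is $\zeta$-typical, and the first such tuple in that cloud. It sets $E^n=\ell(\Delta^n-\partial U^n)$ and sends
$$X_0^n=U_0^n(j_0)+U_1^n+E_1^n-S_1^n/\eta_1.$$
Since $\partial\circ\ell$ is the identity, $\partial(U^n+E^n)=\Delta^n$. Hence $T_k^n=U_0^n+U_k^n+E_k^n$ for every $k$.

**Decoding.** Receiver $k$ decodes $j_0$, then $j_k$, then its message. Each step is a joint typicality test whose tolerance is a suitable multiple of $\zeta$.

**Analysis of the probability of error.** With probability tending to one, $\Delta^n$ is such that a draw from $p(U^n|\Delta^n)$ is typical with probability at least $1/2$. Condition on state sequences with this property. Let $L$ be the number of typical tuples in a given cloud. A change of measure gives
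$$\mathbb EL\ge\tfrac12\exp\Big(n\Big(\sum_k\tilde r_k-I_{[1:K]}-O(\zeta)\Big)\Big).$$
Given that one tuple is typical, another whose indices differ from it exactly on $\mathcal S$ is typical with probability at most $e^{-n(I_{\mathcal S}-O(\zeta))}$. The hypothesis of the proposition then gives $\mathbb EL^2\le2\,\mathbb EL$ for large $n$. Therefore
$$\mathbb P\{L\ge1\}\ge\frac{(\mathbb EL)^2}{\mathbb EL^2}\ge\frac{\mathbb EL}2. \tag{17}$$
The clouds are independent, so encoding fails with probability at most $\exp(-e^{n\tilde r_0}\mathbb EL/2)$. This tends to zero by (16).

Given success, the selected cloud is distributed as a cloud conditioned on $L\ge1$. Let $\mathcal E_j$ be the event of a decoding error when tuple $j$ of a cloud is used. By (17), the conditional error probability is at most
$$\frac{\sum_j\mathbb P\{j\text{ typical},\ \mathcal E_j\}}{\mathbb P\{L\ge1\}}\le2\max_j\mathbb P\{\mathcal E_j\mid j\text{ typical}\}.$$
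Under the last conditioning, all other codewords keep their independent Gaussian laws. This includes the whole $U_0$ codebook, which plays no part in the selection.

The empirical second moments of $(U_k^n,E_k^n)$ are within $O(\zeta)$ of $\operatorname{diag}(u_k,\epsilon_k)$, so the correct codewords pass their tests with probability tending to one. Each wrong candidate is independent of the sequences against which it is tested. By the same change of measure and the union bound, the three steps succeed provided
$$\tilde r_0<I(U_0;Y_k),\qquad \tilde r_k<I(U_k;Y_k|U_0),\qquad R_k<I(X_k;Y_k|U_0,U_k).$$
These inequalities hold by our choice of rates.

Finally, $U_0^n(j_0)$ is independent of the other terms of $X_0^n$. With probability tending to one, the empirical power of $X_0^n$ is therefore at most the right side of (8) plus a term that vanishes with $\zeta$. Any input violating its power constraint is replaced by zero, at a vanishing cost in error probability. Together with (3), this proves (8). ∎

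## Appendix D

We prove Theorem 2. Here $\epsilon_k=d(K-1)/K$. Put $N'=\max\{N,Q/K\}$ and $\alpha=N'+Q-Q/K$. In both ranges of $Q$, the right side of (10) equals $N^KQ^{K-1}N'/\alpha^K$.

**Converse.** Take a code and $T_k'=T_k^n+\sqrt\nu\,G_0$ as in Appendix B, now with $\nu=d/K$, so that $\epsilon_k+\nu=d$. Let
$$M_k=\mathcal H(T_k'+\sqrt{N'}G),\qquad M=\max_kM_k,\qquad \mathcal I=\sum_kh(T_k')-h(T_1',\dots,T_K').$$
Use orthonormal coordinates across the users, one of them along $\mathbf 1=(1,\dots,1)$. The other $K-1$ coordinates of $T'$ depend only on the states and are i.i.d. $\mathcal N(0,Q)$. The coordinate along $\mathbf 1$ contains independent noise of variance $K\nu=d$. With Lemma 3 and $N'\ge N$, this gives
$$Q^{K-1}d\le e^{-2\mathcal I/n}\prod_k\mathcal H(T_k')\le e^{cK\sqrt\delta}\Big(\frac dN\Big)^Ke^{-2\mathcal I/n}\prod_kM_k. \tag{18}$$

Let $V=\frac1K\sum_kT_k'+\sqrt{\alpha/K}\,G'$ and $x=KN'\mathcal H(V)/(\alpha M)$. Then $\|V-T_k'\|^2+N'=\alpha(1+1/K)$, and Lemma 1 gives
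$$M_ke^{-2I(T_k';V)/n}\le\alpha\Big(1+\frac{1-x}K\Big)\le\alpha e^{(1-x)/K}.$$
Subadditivity of conditional entropy gives $\mathcal I\ge\sum_kI(T_k';V)-I(T';V)$, and $e^{2I(T';V)/n}=xM/N'$. Hence
$$e^{-2\mathcal I/n}\prod_kM_k\le\frac{\alpha^KM}{N'}\,xe^{1-x}\le\frac{\alpha^KM}{N'}.$$
Substitute this into (18) and use $M\le(\sqrt{P_0}+\sqrt Q)^2+\nu+N'$. We obtain
$$\liminf_{\delta\to0}d^{K-1}P_0^*\ge N^KQ^{K-1}N'/\alpha^K.$$

**Achievability.** Fix $b\ge Q$. In Proposition 2, take
$$\operatorname{cov}[U]=(Q-d)I+(b-Q)\mathbf 1\mathbf 1^{\mathsf T},\qquad \operatorname{cov}[E]=d\big(I-\mathbf 1\mathbf 1^{\mathsf T}/K\big).$$
The coordinates of $E$ sum to zero, so $E$ is a linear function of $\partial E$. We have
$$I_{[1:K]}=\sum_kh(U_k)-h(U)+\frac{K-1}2\log\frac Qd.$$
Proposition 2 and Remark 1 then give
$$\limsup_{\delta\to0}d^{K-1}P_0^*\le\frac{N^K}{(1+N/b)^{K-1}\big(K-(K-1)Q/b\big)}.$$
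If $Q<KN$, choose $b=KNQ/(KN-Q)$. Then $1+N/b=\alpha/Q$ and $K-(K-1)Q/b=\alpha/N$, which matches the converse. If $Q\ge KN$, let $b\to\infty$ to obtain $N^K/K$. ∎
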